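# Average-Cost Approximate Linear Programming Without Restarts: Performance Guarantees with Optimal Dependence on the Mixing Time

Claude

*Autonomous unpublished manuscript*

The cost-shaping linear program of de Farias and Van Roy [*Math. Oper. Res.* **31**(3) 597–620] has a performance bound proportional to $\theta\epsilon/(1-\alpha)$. Here $\epsilon$ is the best error with which $K$ basis functions approximate the differential cost function, $1-\alpha$ is the probability of an artificial restart, and $\theta$ is a mismatch ratio that depends on the solution. We remove both $\theta$ and $1/(1-\alpha)$. If every policy mixes in $\tau$ steps, polynomially many linear programs and policy evaluations yield a greedy policy with excess average cost $O(\tau\min\{\tau,K\}\epsilon)$. This holds for all $\alpha$, including the unperturbed case $\alpha=1$. The factor $\tau^2$ is optimal for methods that use the linear program as a black box. A second bound covers weighted norms and unbounded costs, and we apply it to a queueing problem.

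*Key words*: approximate dynamic programming; linear programming; average cost; mixing time

## 1. Introduction

Approximate linear programming (ALP) fits a linear combination of basis functions to the value function of a Markov decision process (MDP) by imposing Bellman's inequalities (Schweitzer and Seidmann [18], de Farias and Van Roy [7]). The system is then controlled by the policy that is greedy for the fitted function. One would like this policy to be good whenever the basis functions are good.

For average cost, de Farias and Van Roy [8, Theorem 3.1] proved a result of this kind. They perturb the MDP so that it restarts from a distribution $c$ with probability $1-\alpha$ in each period, and they bound the loss in the perturbed MDP by a multiple of $\max(\theta,1)\epsilon/(1-\alpha)$.

**Challenges in removing the restart.** The ratio $\theta$ is known only after the linear program (LP) has been solved, and the factor $1/(1-\alpha)$ diverges as the perturbed problem approaches the original one. The second difficulty is specific to average cost. Bellman's inequalities ignore additive constants, and their solutions approximate the differential cost function from below only after they have been normalized correctly. A restart supplies the normalization, through $c$. Without one, the correct normalization depends on where the unknown optimal policy regenerates.

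**An anchored LP and a performance bound.** We show that an adequate normalization can be computed from short trajectories of an arbitrary policy. An auxiliary LP produces a list of distributions, which we call *anchors*, and a cutting-plane search turns each anchor into greedy policies. If all policies mix in $\tau$ steps, the best of these satisfies

$$\lambda_{\hat r}-\lambda^*=O\big(\tau\min\{\tau,K\}\,\epsilon\big)$$

(Theorem 3.1). Only the optimal differential cost function has to be approximated. Neither the bound nor the number of LPs depends on the numbers of states and actions. Theorem 3.2 treats the weighted norms of [8] and assumes regeneration of the optimal policy only.

**Optimality of the bound.** With a known restart distribution, the loss is linear in the mean time between restarts. Theorem 4.1 shows that, without one, the quadratic dependence on $\tau$ is unavoidable for black-box methods that make polynomially many queries.

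**Literature review.** Veatch [21] sharpened the analysis of [8] for finite state spaces. De Farias and Weber [9] proved that self-consistent state-relevance weights exist. For discounted problems, related ways of guiding or relaxing the LP appear in Desai et al. [10], Pakiman et al. [17], and Li et al. [15], and Shariff and Szepesvári [19] obtained a bound with no mismatch ratio. Abbasi-Yadkori et al. [1] and Bas-Serrano and Neu [5] treat uniformly mixing MDPs without restarts, but need basis functions for stationary distributions. We compare results and identify the techniques we borrow in §6.

**Paper organization.** Section 2 sets up the problem. Section 3 gives the algorithm and its bounds, §4 the lower bound, and §5 the queueing application. All proofs are in Appendix A.

## 2. Problem formulation

The MDP has a countable state space $\mathcal S$, a finite ordered action set, and costs $g(x,a)\ge0$. A policy $u$ maps states to actions and has cost vector $g_u$ and transition matrix $\bar P_u$.

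### 2.1. Average cost

Fix $\alpha\in(0,1]$ and a distribution $c$, and put

$$P_u=\alpha\bar P_u+(1-\alpha)\mathbf 1c^T,\qquad Th=\min_u(g_u+P_uh).$$

All quantities below refer to $P_u$. The choice $\alpha=1$ gives the original MDP.

The basis functions $\phi_1,\dots,\phi_K$ are the columns of $\Phi$, and $\phi(x)$ is the row for state $x$. For $r\in\Re^K$, the greedy policy $u_r$ attains the minimum in $T\Phi r$, with ties going to the first action. We fix a function $\psi\ge\mathbf 1$ and write $\|h\|_{\infty,1/\psi}=\sup_x|h(x)|/\psi(x)$. The following assumption holds throughout.

**Assumption 2.1.** *The optimal average cost $\lambda^*$ and a function $h^*$ satisfy $Th^*=h^*+\lambda^*\mathbf 1$, with the minimum attained by $u^*$. With $\chi=|h^*|+\psi+\sum_l|\phi_l|$, each $P_u\chi$ is finite. The policies $u^*$ and $u_r$ have unique invariant distributions $\pi^*$ and $\pi_r$, under which $\chi$ is integrable.*

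The average cost of $u_r$ is $\lambda_r=\pi_r^Tg_{u_r}$. To *evaluate* $r$ is to obtain $\lambda_r$ and the vector $\Phi^T\pi_r\in\Re^K$.

### 2.2. The cost-shaping LP

The LP of [8] is

$$\text{minimize } s_1+\eta s_2\quad\text{subject to}\quad T\Phi r-\Phi r+s_1\mathbf 1+s_2\psi\ge0,\quad s_2\ge0. \tag{1}$$

Let $\beta>0$ be a finite upper bound on $\sup_u\|I-\alpha\bar P_u\|_{\infty,1/\psi}$. Theorem 3.1 of [8] states that if $\alpha<1$ and $\eta\ge(2-\alpha)\pi^{*T}\psi$, then an optimal solution $\tilde r$ satisfies

$$\lambda_{\tilde r}-\lambda^*\le\frac{(1+\beta)\eta\max(\theta,1)}{1-\alpha}\min_r\|h^*-\Phi r\|_{\infty,1/\psi}. \tag{2}$$

Here $\theta$ is the ratio of the means, under $\pi_{\tilde r}$ and under $c$, of the slack in the first constraint of (1).

We require only $\eta\ge\pi^{*T}\psi$. We fix a closed bounded box $\mathcal R\subset\Re^K$ and a number $\epsilon>0$ such that some unknown $r^*\in\mathcal R$ satisfies

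$$\|h^*-\Phi r^*\|_{\infty,1/\psi}\le\epsilon .$$

The size of the box affects only the amount of computation, and only through its logarithm. We abbreviate $s=\beta\epsilon$ and $\bar\psi=\psi+\eta\mathbf 1$.

### 2.3. Mixing and regeneration

**Definition 2.1.** A policy $u$ *mixes in $\tau$ steps*, where $\tau\ge1$ is an integer, if $|P_u^\tau(x,G)-P_u^\tau(x',G)|\le1/4$ for all states $x,x'$ and all $G\subseteq\mathcal S$.

The perturbation multiplies this difference by $\alpha^\tau$. A mixing time for the original MDP is therefore valid for every $\alpha$.

**Definition 2.2.** A *regeneration scheme* is a distribution $\nu$ together with a matrix $N\ge I$ (entrywise) such that

$$N+\mathbf 1\nu^T=I+NP_{u^*}, \tag{3}$$

the vector $N\chi$ is finite, and the *cycle length* $\tau^*=\nu^TN\mathbf 1$ is finite.

One may read $N(x,y)$ as the expected number of visits to $y$, under $u^*$ started at $x$, before a stopping time at which the state has law $\nu$. Restarts give a scheme with $\nu=c$, $N=\sum_t\alpha^t\bar P_{u^*}^t$, and $\tau^*=1/(1-\alpha)$, provided that $c>0$ or $\chi$ is bounded. If $\chi$ is bounded and $u^*$ mixes in $\tau$ steps, there is a scheme with $\tau^*=4\tau$ (Lemma A.6), but its $\nu$ is unknown.

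## 3. An anchored linear programming approximation

It is not enough to solve (1) with $\alpha=1$. Suppose that state 1 costs one unit and leads to state 0. At state 0 there are two free actions: the first moves to state 1 with probability $1/2$, and the second stays put. The basis function $\phi_1(x)=x$ equals $h^*$, and $\lambda^*=0$. Yet $r=0$ solves (1), and its greedy policy has average cost $1/3$.

We therefore use the value of (1), which we denote by $-\underline\lambda$, and search the compact convex set

$$\mathcal C=\{r\in\mathcal R:\ T\Phi r-\Phi r\ge\underline\lambda\mathbf 1-s\bar\psi\}.$$

Optimizing a linear function over $\mathcal C$ is an LP with the same Bellman inequalities as (1), up to their right-hand sides. As in [8], we take the ability to solve such LPs as given.

The algorithm has three further inputs: a sampling distribution $\mu$, a tolerance $\delta\ge s$, and a fraction $\rho\in(0,1]$.

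### 3.1. Finding anchors

Let $n$ be the least positive integer with $16(2n+1)^{K+2}\le e^{n\rho/16}$, so that $n=O((K/\rho)\log(2K/\rho))$. Put $k=\rho n/2$. Draw $y_1,\dots,y_n$ independently from $\mu$, and start the list of anchors with the point masses at these states.

For a *cell* $U\subseteq\{1,\dots,n\}$, consider the following LP in a symmetric matrix $Q\in\Re^{U\times U}$ and vectors $q,t\in\Re^U$:

$$\begin{aligned}\text{maximize}\quad&\sum_{i\in U}(8\delta q_i-t_i)\\ \text{subject to}\quad&t_i\ge\sum_{j\in U}Q_{ij}\big((\Phi r)(y_i)-(\Phi r)(y_j)\big)&&\text{for all } i\in U,\ r\in\mathcal C,\\ &q_i=\sum_{j\in U}Q_{ij}\le1,\qquad 0\le Q_{ij}\le4q_i/k&&\text{for all } i,j\in U.\end{aligned}\tag{4}$$

This LP tries to represent many sampled states as averages of many others, as judged by the functions $\Phi r$. Let $\Psi(Q)$ be its objective with the $t_i$ as small as possible. Starting from $U=\{1,\dots,n\}$, process each cell as follows.

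1. Find a feasible $Q$ with $\Psi(Q)\ge\max\{0,\ \max\Psi-k\delta/2\}$. If $Q=0$, discard the cell.
2. For each $i$ with $q_i>0$, let $\sigma_i$ be the distribution that selects $y_j$ with probability $Q_{ij}/q_i$. Fix one such index $i_0$. Maximize $(\sigma_{i_0}-\sigma_i)^T\Phi(r-r')$ over $i$ and over $r,r'\in\mathcal C$.
3. If the maximum is at most $64n\delta/k$, add $\sigma_{i_0}$ to the list. Otherwise, let $\xi_j=(\Phi(r-r'))(y_j)$ for the maximizing pair, and draw $\zeta$ uniformly between $\min_{j\in U}\xi_j$ and $\max_{j\in U}\xi_j$. Split $U$ into $\{j:\xi_j\le\zeta\}$ and $\{j:\xi_j>\zeta\}$, and process both cells.

### 3.2. From anchors to policies

Work in the affine hull of $\mathcal C$, of dimension $d\le K$. If $d=0$, evaluate its only point. Otherwise, $O(K)$ LPs over $\mathcal C$ find the hull and a parallelepiped that contains $\mathcal C$ and has at most $d!$ times its volume (Betke and Henk [6]). This gives a starting ellipsoid containing $\mathcal C$, with volume at most $d^{2d}\operatorname{vol}(\mathcal C)$.

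Let $D$ be a known finite bound on $|\sigma^T\Phi r|$, where $r\in\mathcal C$ and $\sigma$ is an anchor or a distribution $\pi_{r'}$ with $r'\in\mathcal C$. For each anchor $\sigma$, run

$$J=1+\big\lceil2K(K+1)\ln\big(K^2(1+4D/s)\big)\big\rceil$$

steps of the ellipsoid method [14]. If the current center $r$ is outside $\mathcal C$, cut with a violated constraint. If $r\in\mathcal C$, evaluate it and keep the half-space

$$\{r':\ (\pi_r-\sigma)^T\Phi(r'-r)\ge0\}, \tag{5}$$

stopping if this half-space is the whole hull.

The output $\hat r$ is the evaluated vector of least average cost. We also evaluate $\tilde r$ when it exists, so that $\hat r$ inherits (2) whenever (2) applies.

**Lemma 3.1.** *The algorithm evaluates at most $2nJ+1$ policies. Besides (1), it solves a number of linear optimization and separation problems that is polynomial in $K$, $1/\rho$, and $\log(2+D/s)$. Each is over $\mathcal C$ or over an explicit polytope of polynomial size.*

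### 3.3. Performance bounds

Our main result requires no knowledge of where the optimal policy spends its time.

**Theorem 3.1.** *Let the basis functions be bounded, and take $\psi=\mathbf 1$, $\eta=1$, and $\beta=2$. Suppose that every policy mixes in $\tau$ steps. Choose any policy $u_0$ and any state $x_0$, and set*

$$\mu=\frac1{\tau+1}\sum_{t=0}^{\tau}P_{u_0}^t(x_0,\cdot),\qquad\delta=80s\tau,\qquad\rho=\frac1{4\tau}.$$

*Then, for any $\alpha\in(0,1]$, with probability at least $1/2$,*

$$\lambda_{\hat r}-\lambda^*\le180\,\tau\min\{K+1,\ 800\tau\}\,\epsilon .$$

The next theorem allows a general $\psi$ and unbounded costs. It does not assume that all policies mix.

**Theorem 3.2.** *Let $(\nu,N)$ be a regeneration scheme with cycle length $\tau^*$, and let $\omega=\sup_{r\in\mathcal C}\pi_r^TN\bar\psi$. Suppose that $\mu\ge p\nu$ for some $p>0$, and set $\delta=8s\eta\tau^*$ and $\rho=p/2$. Then, with probability at least $1/2$,*

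$$\lambda_{\hat r}-\lambda^*\le\beta\big(1+2\omega+8\eta\tau^*\min\{K+1,\ 400/p\}\big)\epsilon .$$

*If $\nu$ is known and is used as an anchor, no sampling is needed and $\lambda_{\hat r}-\lambda^*\le\beta(1+2\omega)\epsilon$.*

**Corollary 3.1.** *Let $\Phi$, $\psi$, $\eta$, and $\beta$ be as in Theorem 3.1. Suppose only that $u^*$ mixes in $\tau$ steps and that $\mu\ge p\pi^*$. With $\delta=32s\tau$ and $\rho=p/3$, with probability at least $1/2$,*

$$\lambda_{\hat r}-\lambda^*\le81\,\tau\min\{K+1,\ 600/p\}\,\epsilon .$$

For $\alpha<1$, one can add $c$ to the anchors in Theorem 3.1. The restart scheme has $\omega=2/(1-\alpha)$, so the loss is then

$$O\big(\min\{\tau^2,\ K\tau,\ (1-\alpha)^{-1}\}\,\epsilon\big),$$

whereas (2) gives $O(\max(\theta,1)\,\epsilon/(1-\alpha))$.

For unbounded $\psi$, the constant $\omega$ still involves the greedy policies. It is a moment of one fixed function, however, while $\theta$ is a ratio of moments of a residual chosen by the LP. Section 5 bounds $\omega$ in advance for a queue.

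Keeping the best of $j$ independent runs reduces the failure probability to $2^{-j}$. Unknown values of $\epsilon$, $\tau$, or $p$ can be handled in the same way, by trying powers of two. We have not optimized the numerical constants.

## 4. The impact of mixing

We now show that $\tau^2$ is the right order. Take $\alpha=1$ and $\psi=\mathbf 1$, and let $p_a(x,y)$ denote the transition probabilities.

**Definition 4.1.** A *black-box method* is given $\Phi$, $\mathcal R$, $\tau$, $\epsilon$, $\lambda^*$, and the set of constraint vectors

$$\Big\{\Big(g(x,a),\ \sum_yp_a(x,y)\phi(y)-\phi(x)\Big)\Big\}$$

without the labels $(x,a)$. It may randomize, compute without limit, and make queries of two kinds. A query at a state returns all costs and transition probabilities there. A query at a vector $r$ returns $\lambda_r$ and $\pi_r$. The method outputs a vector $\hat r$.

Such a method can solve (1) and optimize over $\mathcal C$ at no charge. The algorithm of Theorem 3.1 is one of them.

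**Theorem 4.1.** *Let $m\ge2$ and $L\ge1$ be integers, and put $\tau=12m$, $\epsilon=2/m^2$, $K=3L(m^2+m^4)$, and $\mathcal R=[0,1]^K$. Consider any black-box method that makes at most $2^{L-1}/K-1$ queries. There is a finite MDP, with costs and basis functions in $[0,1]$, in which every policy mixes in $\tau$ steps and $\min_{r\in\mathcal R}\|h^*-\Phi r\|_\infty\le\epsilon$, and on which, with probability at least $1/2$,*

$$\lambda_{\hat r}-\lambda^*\ge\tau^2\epsilon/864 .$$

For fixed $\tau$, the permitted number of queries grows exponentially with $K$. Hence no black-box method with polynomially many queries has a guarantee of order $o(\tau^2)\epsilon$ that is uniform in $K$. The construction uses $2^L+1$ actions, so it does not exclude better bounds for small action sets. We do not know whether the factor $K\tau$ is sharp when $K<\tau$.

## 5. Application: A queueing system

Consider the service-rate control problem of [8, §6] after uniformization. In each period there is an arrival with probability $b>0$. If the queue is nonempty, there is instead a departure with a probability chosen from a finite subset of $[b+\Delta,1-b]$, where $\Delta>0$. The cost is the queue length plus a charge for the chosen rate. Take

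$$\alpha=1,\qquad\psi(x)=x^2+1,\qquad\eta=3\Delta^{-2},\qquad\beta=3,$$

and use the point mass at the empty queue as the only anchor.

**Theorem 5.1.** *Under Assumption 2.1, $\lambda_{\hat r}-\lambda^*\le141\,\Delta^{-4}\epsilon$.*

Theorem 6.2 of [8] has the form $C_1\epsilon_\gamma/\gamma+C_2\gamma$, where $\gamma$ is the restart rate and $\epsilon_\gamma$ is the approximation error in the perturbed problem. That expression is at least of order $\sqrt{\epsilon_\gamma}$. Theorem 5.1 is linear in the approximation error.

## 6. Relation to prior work

The closest results for average cost are (2) and those of Veatch [21]. Veatch uses a Lagrangian form of the LP to bound the error in the estimate of $\lambda^*$ by a multiple of the best fit. He also gives performance bounds that involve the mixing time of the generated or the optimal policy; see the account in [1, §1.7]. Bas-Serrano and Neu [5] assume uniform mixing, exact representation of both $h^*$ and the optimal stationary distribution, and a coherence condition linking the two bases. To our knowledge, Theorem 3.1 is the first ALP bound for the unperturbed problem that is linear in the error of approximating $h^*$ alone, with a coefficient determined by the mixing time.

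Discounted results do not yield Theorem 3.1 in the limit. The certificate of Li et al. [15] is a posteriori. The bound of Shariff and Szepesvári [19], which assumes a set of core states but needs only a simulator, is of order $\epsilon/(1-\alpha)$ in our normalization. A bound of that form can stay large even when the basis is exact at $\alpha=1$. For the deterministic chain $2\to1\to0\to0$ with unit cost outside state 0, the discounted costs are $(0,1,1+\alpha)$. The basis $\{1,x\}$ has error $(1-\alpha)/4$, so $\epsilon/(1-\alpha)\ge1/4$ for every $\alpha<1$.

The planner of Weisz et al. [22] also needs only a simulator and an approximation of the optimal value function. Its number of queries is exponential in the number of actions. Our access is stronger, since we solve LPs over all Bellman inequalities and evaluate policies exactly.

Several of our techniques come from elsewhere.

- Reweighting states by the current greedy policy, which underlies (5), goes back to [7, 9]. The accompanying ellipsoid argument is standard.
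- Section 3.1 adapts two ideas from list-decodable mean estimation. Steinhardt et al. [20] reconstruct each point as an average of others, and Diakonikolas et al. [11, 12] split a sample along one-dimensional projections.
- The matrix $N$ consists of the exit frequencies of Lovász and Winkler [16]. The passage from mixing to minorization in Lemma A.6 is known (Aldous et al. [2]).
- Lemma A.4 uses a barycentric spanner (Awerbuch and Kleinberg [4]).
- Hiding a good action among nearly orthogonal features follows Du et al. [13] and Weisz et al. [23].

The case of a known $\nu$ is the easy part of our analysis. The main new steps show that any policy visits states suitable for normalization (Lemma A.7), and that LPs can extract an anchor from those states with no loss in $K$ (Lemma A.5).

## Appendix A. Proofs

**Proof of Lemma 3.1.** Almost surely each split produces two nonempty disjoint cells. There are thus fewer than $2n$ cells and at most $2n$ anchors, which gives the number of evaluations.

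The function $\Psi$ is concave on an explicit polytope of dimension at most $n^2$, and $|\Psi|\le8n\delta+2nD$. Its value and a supergradient are obtained from at most $n$ LPs over $\mathcal C$. Started as in §3.2, the ellipsoid method maximizes a concave function in dimension $d$, to within a fraction $\kappa$ of its range, in $O(d^2\log(2d/\kappa))$ steps. Since $k\ge1$ and $\delta\ge s$, Step 1 takes polynomially many LPs. Step 2 takes at most $2n$. □

We precede the proofs of Theorems 3.1 and 3.2 with seven lemmas. For a regeneration scheme $(\nu,N)$, define

$$f_r=\Phi(r^*-r)-\big(\nu^T\Phi(r^*-r)\big)\mathbf 1,\qquad V=2sN\bar\psi,\qquad F_r=f_r+V,$$

and let $\operatorname{err}(\sigma)=\max_{r\in\mathcal C}\sigma^Tf_r$. Note that $f_r$ and $F_r$ are affine in $r$, and that $f_{r^*}=0$.

**Lemma A.1.** *We have $r^*\in\mathcal C$. For every $r\in\mathcal C$:*

*(i) $F_r\ge0$ and $\nu^TF_r\le4s\eta\tau^*$;*

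*(ii) $P_{u^*}f_r\le f_r+2s\bar\psi$;*

*(iii) $\lambda_r-\lambda^*\le\pi_r^Tf_r+2s\omega$.*

**Proof.** Write $B_{r,u}=g_u+P_u\Phi r-\Phi r$ and $e=h^*-\Phi r^*$. Put $\lambda^\circ=\lambda^*-(1-\alpha)c^Te$, with the last term absent if $\alpha=1$. Then

$$B_{r^*,u}=(g_u+P_uh^*-h^*-\lambda^*\mathbf 1)+(I-\alpha\bar P_u)e+\lambda^\circ\mathbf 1 .$$

The first term is nonnegative and vanishes for $u=u^*$. The second is at most $s\psi$ in absolute value. Hence

$$B_{r^*,u}\ge\lambda^\circ\mathbf 1-s\psi\ \text{ for all }u,\qquad B_{r^*,u^*}\le\lambda^\circ\mathbf 1+s\psi. \tag{6}$$

The first inequality makes $(r^*,-\lambda^\circ,s)$ feasible for (1), so $\underline\lambda\ge\lambda^\circ-\eta s$.

By Assumption 2.1, $\pi^{*T}B_{r,u^*}=\pi^{*T}g_{u^*}=\lambda^*$ for every $r$. Integrating the constraint of (1) against $\pi^*$ therefore gives $\underline\lambda\le\lambda^*$. Integrating the second inequality in (6) gives $\lambda^*\le\lambda^\circ+\eta s$. Thus $|\underline\lambda-\lambda^\circ|\le\eta s$, and (6) yields

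$$r^*\in\mathcal C,\qquad B_{r^*,u^*}\le\underline\lambda\mathbf 1+s\bar\psi .$$

Multiplying (3) by $\nu^T$ shows that $\nu^TN$ is a finite invariant measure. So $\nu^T\le\nu^TN=\tau^*\pi^{*T}$, and $\nu^T\chi<\infty$. By (3), $NP_{u^*}\chi$ is then finite. We may therefore apply (3) to $f_r$, which gives $N(I-P_{u^*})f_r=f_r$.

For $r\in\mathcal C$, let $Z=(I-P_{u^*})f_r+2s\bar\psi$. Then

$$Z=B_{r,u^*}-B_{r^*,u^*}+2s\bar\psi\ \ge\ T\Phi r-\Phi r-\underline\lambda\mathbf 1+s\bar\psi\ \ge\ 0,$$

which is (ii). Since $N\ge I$, we have $F_r=NZ\ge Z\ge0$. Also $\nu^TF_r=2s\tau^*\pi^{*T}\bar\psi\le4s\eta\tau^*$. This proves (i).

Finally, $F_r\ge Z\ge B_{r,u_r}-\lambda^*\mathbf 1$. Integrating against $\pi_r$ gives (iii). □

**Lemma A.2.** *For every anchor $\sigma$,*

$$\lambda_{\hat r}-\lambda^*\le s+2s\omega+\operatorname{err}(\sigma).$$

**Proof.** We claim that some $r\in\mathcal C$ evaluated in the run for $\sigma$ satisfies

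$$(\pi_r-\sigma)^T\Phi(r^*-r)\le s. \tag{7}$$

This is immediate if $d=0$ or if the run stops early. Otherwise, suppose that (7) always fails. Put $\kappa=s/(s+4D)$ and $\mathcal C'=r^*+\kappa(\mathcal C-r^*)\subseteq\mathcal C$. For every evaluated $r$ and every $r'\in\mathcal C'$,

$$(\pi_r-\sigma)^T\Phi(r'-r)>s-4D\kappa>0 .$$

So $\mathcal C'$ survives every cut. Each step multiplies the volume of the ellipsoid by at most $e^{-1/(2d+2)}$. Hence $\kappa^d\le d^{2d}e^{-J/(2d+2)}$, contradicting the choice of $J$.

For $r$ as in (7), $\pi_r^Tf_r\le s+\sigma^Tf_r\le s+\operatorname{err}(\sigma)$. Now apply Lemma A.1(iii) and $\lambda_{\hat r}\le\lambda_r$. □

The next three lemmas produce a good anchor under the condition

$$\mu\{x:F_r(x)\le\delta\}\ge\rho\qquad\text{for all }r\in\mathcal C. \tag{8}$$

**Lemma A.3.** *Under (8), with probability at least $3/4$ there is $w\in[0,1]^n$ such that*

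$$\sum_iw_i=k,\qquad\sum_iw_iF_r(y_i)\le k\delta\quad\text{for all }r\in\mathcal C. \tag{9}$$

**Proof.** We use Vapnik's relative deviation inequality [3], combined with Sauer's lemma. For a class of sets of VC dimension at most $v$, the empirical distribution $\mu_n$ satisfies

$$\mu_n(G)\ge\mu(G)-t\sqrt{\mu(G)}$$

for all $G$ in the class, except with probability at most $4(2n+1)^ve^{-nt^2/4}$.

The sets in (8) are preimages of half-spaces under $x\mapsto(\phi(x),V(x))\in\Re^{K+1}$, so we may take $v=K+2$. Take $t=\sqrt\rho/2$. By the choice of $n$, with probability at least $3/4$, each of these sets contains at least $k$ sample points.

On that event, $\max_{r\in\mathcal C}\min_w\sum_iw_iF_r(y_i)\le k\delta$, where $w$ ranges over the vectors in $[0,1]^n$ with sum $k$. The expression is affine in each argument, and both domains are compact and convex. The minimax theorem gives (9). □

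**Lemma A.4.** *Under (9), the point mass at some $y_i$ has $\operatorname{err}\le(K+1)\delta$.*

**Proof.** The vectors $(F_r(y_i))_{i\le n}$, $r\in\mathcal C$, form a compact set whose span has dimension $d'\le K+1$. Choose $d'$ of them, $F^1,\dots,F^{d'}$, with the largest absolute determinant in that span. By Cramer's rule, every vector in the set is a combination of these with coefficients in $[-1,1]$.

Since the $F^l$ are nonnegative, $f_r(y_i)\le F_r(y_i)\le\sum_lF^l_i$ for all $r\in\mathcal C$. By (9), the $w$-weighted mean of the right side is at most $(K+1)\delta$. Some index $i$ attains at most this mean. □

**Lemma A.5.** *Fix a sample for which (9) holds. With probability at least $3/4$ over the thresholds, the procedure of §3.1 produces an anchor with $\operatorname{err}\le100n\delta/k=200\delta/\rho$.*

**Proof.** We first show that a cell with enough weight yields a good anchor unless it is split. We then show that an unsplit cell with enough weight is likely to exist. For a nonnegative vector $v$, let $|v|$ be the sum of its entries.

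*Part 1.* For feasible $Q$, put

$$d_i(Q)=\max_{r\in\mathcal C}\sum_jQ_{ij}\big(f_r(y_j)-f_r(y_i)\big).$$

Taking $r=r^*$ shows that $d_i(Q)\ge0$. By symmetry, $\sum_{i,j}Q_{ij}\big((\Phi r^*)(y_i)-(\Phi r^*)(y_j)\big)=0$, and therefore

$$\Psi(Q)=8\delta|q|-\sum_id_i(Q). \tag{10}$$

Let $U$ be a cell with $\sum_{i\in U}w_i\ge k/2$, and let $Q$ be the matrix found in Step 1. Put $w'_i=\max(w_i-q_i,0)$ for $i\in U$. We claim that $|w'|<k/4$.

Suppose not, and let $Q'=w'w'^T/|w'|$. Its row sums are $w'_i$, and $Q'_{ij}\le4w'_i/k$. The row sums of $Q+Q'$ are $\max(q_i,w_i)\le1$, so $Q+Q'$ is feasible. Using $f_r=F_r-V$, $F_r\ge0$, and (9), we obtain

$$d_i(Q')\le\frac{w'_i}{|w'|}\Big(k\delta-\sum_jw'_jV(y_j)\Big)+w'_iV(y_i).$$

The terms in $V$ cancel on summing over $i$, so $\sum_id_i(Q')\le k\delta$. By (10), $\Psi(Q')\ge k\delta$. Each $d_i$ is subadditive, so $\Psi(Q+Q')\ge\Psi(Q)+k\delta$. This contradicts the accuracy of Step 1 and proves the claim.

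It follows that $v_i=\min(w_i,q_i)$ satisfies $|v|>k/4$. In particular, the cell is not discarded. Since $\Psi(Q)\ge0$, (10) gives $\sum_id_i(Q)\le8n\delta$. For $r\in\mathcal C$ and $q_i>0$,

$$\sigma_i^Tf_r\le f_r(y_i)+d_i(Q)/q_i\le F_r(y_i)+d_i(Q)/q_i .$$

Multiplying by $v_i$ and summing gives $\sum_iv_i\sigma_i^Tf_r\le k\delta+8n\delta\le9n\delta$. Thus for each $r\in\mathcal C$ there is an $i$ with $\sigma_i^Tf_r\le36n\delta/k$.

If $U$ is not split, the test in Step 3, applied to the pair $(r^*,r)$, gives

$$\sigma_{i_0}^Tf_r\le\sigma_i^Tf_r+64n\delta/k\le100n\delta/k .$$

This holds for every $r\in\mathcal C$, so $\sigma_{i_0}$ is the required anchor.

*Part 2.* Consider any cell $U$ that is split, with maximizing triple $(i,r,r')$. Two probability vectors with entries in $[0,4/k]$ give $\xi$ means that differ by more than $64n\delta/k$. Hence

$$\sum_{j\in U}|\xi_j-t|>16n\delta\qquad\text{for every real }t. \tag{11}$$

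Put $t_0=\nu^T\Phi(r-r')$. Then $\xi_j-t_0=F_{r'}(y_j)-F_r(y_j)$, so (9) and nonnegativity give

$$\sum_{j\in U}w_j|\xi_j-t_0|\le2k\delta. \tag{12}$$

For the analysis, follow the child cell that lies on the same side of $\zeta$ as $t_0$. Let $\Lambda$ be the length of $[\min_U\xi,\max_U\xi]$, and let $t_1$ be the point of this interval nearest to $t_0$. An index $j\in U$ is lost from the followed cell with probability $|\xi_j-t_1|/\Lambda$, which is at most $|\xi_j-t_0|/\Lambda$.

Conditionally on the past, the expected weight lost is at most $2k\delta/\Lambda$ by (12). The expected number of indices lost is at least $16n\delta/\Lambda$ by (11). The first expectation is therefore at most $k/(8n)$ times the second.

Follow cells in this way from $\{1,\dots,n\}$ until one is not split. At most $n$ indices are lost in total, so the expected total weight lost is at most $k/8$. By Markov's inequality, the last cell has weight at least $k/2$ with probability at least $3/4$. Part 1 applies to that cell. □

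Together, Lemmas A.2–A.5 show that under (8), with probability at least $9/16$,

$$\lambda_{\hat r}-\lambda^*\le s+2s\omega+\delta\min\{K+1,\ 200/\rho\}. \tag{13}$$

**Lemma A.6.** *If $\chi$ is bounded and $u^*$ mixes in $\tau$ steps, there is a regeneration scheme with $N\mathbf 1=4\tau\mathbf 1$ and $\nu\le\frac32\pi^*$.*

**Proof.** Write $P=P_{u^*}$ and $\pi=\pi^*$, and let $y,z$ range over the support of $\pi$. Put

$$\vartheta(x,z)=\max\{0,\ 1-P^\tau(x,z)/\pi(z)\}\in[0,1].$$

Mixing implies $\sum_z\pi(z)\vartheta(x,z)\le1/4$ for every state $x$. Therefore

$$P^{2\tau}(x,y)\ge\pi(y)\sum_z\pi(z)\big(1-\vartheta(x,z)\big)\big(1-\vartheta(z,y)\big)\ge\pi(y)\Big(\frac34-\sum_z\pi(z)\vartheta(z,y)\Big).$$

The positive part of the right side does not depend on $x$, is at most $\frac34\pi(y)$, and has total mass at least $\frac34-\frac14=\frac12$. Normalize it to obtain $\nu$. Then $\nu\le\frac32\pi$, and $R=P^{2\tau}-\frac12\mathbf 1\nu^T$ is nonnegative with row sums $1/2$.

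Let $N=\big(\sum_{j\ge0}R^j\big)\big(\sum_{t=0}^{2\tau-1}P^t\big)$. Then $N\ge I$, $N\mathbf 1=4\tau\mathbf 1$, and

$$N(I-P)=\Big(\sum_{j\ge0}R^j\Big)\Big(I-R-\tfrac12\mathbf 1\nu^T\Big)=I-\mathbf 1\nu^T.\qquad\square$$

In Theorem 3.1 and Corollary 3.1, $h^*$ is within $\epsilon$ of a bounded function, so $\chi$ is bounded. We use the scheme of Lemma A.6, for which $\bar\psi=2\cdot\mathbf 1$, $\omega=8\tau$, and $V=16s\tau\mathbf 1$.

**Lemma A.7.** *Under the hypotheses of Theorem 3.1, condition (8) holds.*

**Proof.** Fix $r\in\mathcal C$ and let $G=\{x:F_r(x)\le\delta\}$. By Lemma A.1, $F_r\ge0$, $P_{u^*}F_r\le F_r+4s\mathbf 1$, and $F_r(x^\circ)\le16s\tau$ for some state $x^\circ$.

Let $X_t$ be the chain under $u^*$ started at $x^\circ$. The process $F_r(X_t)+4s(\tau-t)$, $0\le t\le\tau$, is a nonnegative supermartingale with initial value at most $20s\tau=\delta/4$. By the maximal inequality, the chain stays in $G$ through time $\tau$ with probability at least $3/4$.

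Let $u$ be the policy that equals $u^*$ on $G$ and $u_0$ elsewhere. Paths inside $G$ have the same probabilities under $u$ and $u^*$, so $P_u^\tau(x^\circ,G)\ge3/4$. Since $u$ mixes in $\tau$ steps, $P_u^\tau(x_0,G)\ge1/2$.

The policies $u$ and $u_0$ agree until the first visit to $G$. Hence the chain under $u_0$, started at $x_0$, visits $G$ by time $\tau$ with probability at least $1/2$. It follows that $\mu(G)\ge1/(2\tau+2)\ge\rho$. □

**Proof of Theorem 3.1.** Let $M=\min\{K+1,800\tau\}\ge2$. By Lemma A.7 and (13), with probability at least $9/16$,

$$\lambda_{\hat r}-\lambda^*\le s(1+16\tau+80\tau M)\le90s\tau M .$$

Since $s=2\epsilon$, this is the stated bound. □

**Proof of Theorem 3.2.** By Lemma A.1(i) and Markov's inequality, $\nu\{F_r\le\delta\}\ge1/2$ for each $r\in\mathcal C$. So (8) holds with $\rho=p/2$, and (13) is the first bound. The second follows from Lemma A.2, because $\operatorname{err}(\nu)=0$. □

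**Proof of Corollary 3.1.** The scheme of Lemma A.6 has $\tau^*=4\tau$, $\omega=8\tau$, and $\mu\ge\frac23p\nu$. With $M=\min\{K+1,600/p\}\ge2$, Theorem 3.2 bounds the loss by $2(1+16\tau+32\tau M)\epsilon\le81\tau M\epsilon$. □

**Proof of Theorem 4.1.** Put $M=2^L$. We construct $M$ MDPs, indexed by a hidden $i\in\{1,\dots,M\}$.

*Two set systems.* Let $q\ge2$ be an integer. A uniformly random word of length $3qL$ over $q$ letters agrees with a fixed word in $3L$ places on average. By Chernoff's bound, it agrees in at least $6L$ places with probability at most $e^{-L}$. Since $Me^{-L}<1$, we can select $M$ words one at a time with all pairwise agreements below $6L$.

The graphs of these words are $M$ subsets of a set of size $3q^2L$. Each contains a fraction $1/q$ of that set, and any two share at most a fraction $2/q$ of their elements. Taking $q=m$ gives sets $I_j\subset Y$. Taking $q=m^2$ gives sets $I'_j\subset Y'$, with $Y'$ disjoint from $Y$. Let $\nu_j$ and $\nu'_j$ be the uniform distributions on $I_j$ and $I'_j$.

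*The MDPs.* The states are the elements of $Y$, together with $z_j$ and $\bar z_j$ for $j\le M$. The features lie in $\Re^{Y\cup Y'}=\Re^K$. For $y\in Y$, $\phi(y)$ is the unit vector at $y$, and $\phi(z_j)=\phi(\bar z_j)=\nu'_j$. There are $M+1$ actions.

- At $y\in Y$, action $a\le M$ costs $\mathbb 1\{y\notin I_a\}$ and leads to $z_a$.
- At $z_j$ and $\bar z_j$, action $a\le M$ costs $(1+1/m)/2$. It leads to $z_a$ with probability $1/2$, and otherwise to a uniform element of $Y$.
- At every $\bar z_j$, and at $z_j$ when $j=i$, action $M+1$ is free. It leads to $z_j$ with probability $1-1/m$, and otherwise to a state drawn from $\nu_j$. At all other states, it duplicates action 1.

The constraint vectors at $z_i$ also occur at $\bar z_i$. The set of constraint vectors is therefore the same for all $i$.

*Mixing.* From any state and under any action, the next state is one of the $z_j$ with probability at least $1/2$. From any $z_j$, the law of the next state dominates $\nu_i/(2m)$. Hence $P_u^2(x,\cdot)\ge\nu_i/(4m)$ for all $u$ and $x$. Since $(1-1/(4m))^{6m}<1/4$, every policy mixes in $12m$ steps.

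*Approximation.* Bellman's equation holds with $\lambda^*=0$ and

$$h^*(y)=\mathbb 1\{y\notin I_i\},\qquad h^*(z_i)=h^*(\bar z_i)=0,$$

$$h^*(z_j)=1,\qquad h^*(\bar z_j)=1-\nu_j(I_i)/m\qquad(j\ne i).$$

To check this, compute the cost plus the expected next value of $h^*$. At $y$, action $i$ gives $h^*(y)$, and every other action $a\le M$ gives at least 1. At $z_j$ and $\bar z_j$, action $i$ gives 1, and every other action $a\le M$ gives $3/2$. The free action, where present, gives 0 if $j=i$ and $1-\nu_j(I_i)/m$ otherwise.

Let $r^*$ be the indicator vector of the complement of $I_i\cup I'_i$. Then $\Phi r^*=h^*$ on $Y\cup\{z_i,\bar z_i\}$. At all other states, both functions lie in $[1-2/m^2,1]$. Thus $\|h^*-\Phi r^*\|_\infty\le\epsilon$.

*Queries.* Fix $r$. At every $z_j$ with $j\ne i$, the greedy action is the first minimizer of $(\Phi r)(z_a)$ over $a\le M$. Let $A(r)\subseteq\{1,\dots,M\}$ consist of this action and the greedy actions on $Y$. This set does not depend on $i$, and $|A(r)|\le|Y|+1\le K$.

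If $i\notin A(r)$, the set $Y\cup\{z_a:a\in A(r)\}$ is closed under $u_r$, and the costs and transitions on it do not depend on $i$. So $\pi_r$ and $\lambda_r$ take the same *default* values for all such $i$. The states $z_a$ have total stationary probability $2/3$, and hence $\lambda_r\ge1/3$. Similarly, a query at a state has a default answer that is correct unless the state is $z_i$.

Fix the method's random choices and run it with the default answers. Mark $A(r)$ for each queried vector and for the output, and mark $j$ for each queried $z_j$. At most $2^{L-1}=M/2$ indices are marked. If $i$ is unmarked, the true run coincides with this one and $\lambda_{\hat r}\ge1/3$.

Averaging over a uniform $i$ and over the random choices shows that, for some $i$, this happens with probability at least $1/2$. Finally, $\tau^2\epsilon=288$, so $1/3=\tau^2\epsilon/864$. □

**Proof of Theorem 5.1.** Every policy has a stationary distribution satisfying $\pi(x+1)\le(1-\Delta)\pi(x)$. The stationary queue length is thus dominated by an exponential variable of rate $\Delta$, and its $j$th moment is at most $j!\,\Delta^{-j}$. This justifies $\eta=3\Delta^{-2}$. Also $P_u\psi\le\psi+\mathbf 1\le2\psi$, which justifies $\beta=3$.

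Let $\nu$ be the point mass at 0. Let $N$ count expected visits under $u^*$ before the first positive time at which the queue is empty. Then (3) holds, $\tau^*=1/\pi^*(0)$, and $(N\chi)(0)=\tau^*\pi^{*T}\chi<\infty$. Every state is reached with positive probability within a cycle, so $N\chi$ is finite everywhere.

For $x\ge1$, the expected one-step changes of $x$ and $x^3$ are at most $-\Delta$ and $-3\Delta x^2+3x\le-\Delta x^2+2/\Delta$, respectively. So $H(x)=x^3/\Delta+6x/\Delta^3$ satisfies

$$(P_{u^*}H-H)(x)\le-x^2-4\Delta^{-2}\le-\bar\psi(x)\qquad(x\ge1).$$

Since $H\ge0$, summing up to the time the queue empties gives $(N\bar\psi)(x)\le H(x)$ for $x\ge1$. Moreover, $(N\bar\psi)(0)\le\bar\psi(0)+H(1)\le11\Delta^{-3}$.

The moment bounds now give $\omega\le23\Delta^{-4}$. The last statement of Theorem 3.2 bounds the loss by $3(1+46\Delta^{-4})\epsilon\le141\Delta^{-4}\epsilon$. □
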